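# Greedy Optimality, Hardness and an Approximation Scheme for the Weighted Completion Time of Parallel Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ parallel tasks on $C$ identical machines in continuous time. Each task has a weight, a workload and a parallelism bound, and its speedup is linear up to that bound. The objective is to minimize the weighted sum of completion times. Beaumont et al. (IPDPS 2012) gave a 2-approximation, conjectured that some greedy schedule is always optimal, and left the complexity open for equal weights.

We settle these questions by treating the deadlines in the boundary condition of Loiseau and Wu as variables. For tasks available at time zero, we prove the following.

- The greedy conjecture holds, even for every non-decreasing concave function of the completion times.
- When $C$ is part of the input, the problem with unit weights is strongly NP-hard, and has no fully polynomial approximation scheme unless P = NP.
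- The problem remains NP-hard, in the ordinary sense, with unit weights, equal workloads and all parallelism bounds above $C/2$.

We also give an efficient polynomial-time approximation scheme for arbitrary weights and release times.

## 1. INTRODUCTION

### 1.1 Background and Motivation

A batch job in a cluster can often be spread over a varying number of machines, up to some limit. Jain et al. [2] and Loiseau and Wu [1] study such jobs when every tenant supplies a hard deadline. The work [1] determines the best guarantee of a class of greedy algorithms. It also gives a *boundary condition* that decides whether a set of deadlines can be met.

As [1] observes, many deadlines are soft and can be negotiated. The provider then has to decide which completion times to promise. The basic form of this question is to minimize the weighted sum of completion times.

For sequential tasks, the answer is classical. Preemption does not help, so some list schedule is optimal [4]. With unit weights, shortest-first is optimal. With general weights, there is an approximation scheme [10]. To our knowledge, the three corresponding questions have been open for tasks with arbitrary parallelism bounds. We answer all three.

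### 1.2 Our Results

Time is continuous throughout. Except in Result (iv), all tasks are available at time zero.

#### 1.2.1 Greedy algorithms

**Definition 1** ([3]). Given an order of the tasks, the *greedy schedule* places them one at a time. At every instant until it completes, a task receives all machines left free by the earlier tasks, up to its parallelism bound.

**Result (i): some greedy schedule is optimal.** This proves the conjecture of [3] (Theorem 3). More generally, every feasible vector of completion times dominates a convex combination of greedy ones. Hence a greedy schedule also maximizes social welfare whenever each task's value is a convex non-increasing function of its completion time (Corollary 6). For weighted completion time, the marginal-value order used in [1, 2] is within a factor $3/2$ of optimal (Proposition 7).

#### 1.2.2 Computational complexity

**Result (ii): unit weights are strongly NP-hard.** This holds when $C$ is part of the input. The reduction also excludes a fully polynomial approximation scheme (FPTAS) unless P = NP (Theorem 8).

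**Result (iii): homogeneous instances are NP-hard.** These instances have unit weights, equal workloads and parallelism bounds above $C/2$. Their complexity was singled out in [3], where it was also conjectured that reversing a greedy order preserves its cost. We prove that identity, and we prove NP-hardness for binary-encoded input (Lemma 12 and Theorem 13).

#### 1.2.3 An approximation scheme

**Result (iv): a $(1+\varepsilon)$-approximation.** The algorithm allows arbitrary weights, parallelism bounds and release times. Its running time is $2^{2^{O(1/\varepsilon)}}$ times a fixed polynomial in the input length (Theorem 14). By Result (ii), the dependence on $1/\varepsilon$ cannot be polynomial unless P = NP.

Two supporting proofs are given in the appendix.

### 1.3 Related Work

The closest work is that of Beaumont et al. [3]. They give a non-clairvoyant 2-approximation, which is the best earlier guarantee we know even offline. They also give a water-filling normal form for schedules, and prove greedy optimality for equal weights with parallelism bounds above $C/2$. Sadykov [5] shows that in some optimal schedule no allocation decreases before its task completes. Hendel et al. [6] solve the unit-weight problem on two machines in polynomial time.

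The boundary condition is due to [1], in slotted time, and Guo and Shen [9] rederive it by linear programming. Its sequential case goes back to Horn [7] and Sahni [8].

Our approximation scheme borrows the grouping of tasks by weight-to-size ratio from Skutella and Woeginger [10]. Afrati et al. [11] give schemes for sequential tasks with release times. Proposition 7 adapts the lower bound of Eastman et al. [12].

## 2. PRELIMINARIES

### 2.1 Problem Description and Models

There are $C$ machines and tasks $T_1,\dots,T_n$. Task $T_i$ has a weight $w_i>0$, a demand (workload) $D_i>0$ and a parallelism bound $k_i\in\{1,\dots,C\}$. Its minimal length is $p_i=D_i/k_i$, and its *marginal value* is $w_i/D_i$. For a set $A$ of tasks, $D(A)$ and $w(A)$ denote total demand and total weight. We write $z^+=\max\{z,0\}$.

A schedule consists of step functions $y_i:[0,\infty)\to[0,k_i]$ with $\int y_i=D_i$ and $\sum_i y_i(t)\le C$. Allowing fractional rates is harmless. On an interval of constant rates, McNaughton's wrap-around rule [4] performs the same work with rates $\lfloor y_i\rfloor$ or $\lceil y_i\rceil$.

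A vector $d$ is *feasible* if some schedule completes each $T_i$ by time $d_i$. We want
$$OPT=\min\Big\{\sum_i w_id_i: d\text{ feasible}\Big\}.$$
The minimum exists because fixing the order of the events leaves a linear program.

### 2.2 Connection with Deadline Scheduling

Given $d$, the latest possible start of $T_i$ is $a_i=d_i-p_i$. The work that $T_i$ must have received by time $t$ is
$$f_i(t)=\big(D_i-k_i(d_i-t)^+\big)^+=k_i\min\{(t-a_i)^+,\,p_i\}.$$
Define the *reserve*
$$R(t)=Ct-\sum_i f_i(t).$$
In continuous time, the boundary condition says that $R(t)\ge0$ for all $t\ge0$. It implies $R(0)=0$ and $a_i\ge 0$.

### 2.3 Our Core Definition

The feasible set is not convex. The next definition supplies linear families of vectors on which the boundary condition can be controlled.

**Definition 2.** A *relay* is a nonnegative flow $x$ of value $C$, with acyclic support, from a source $0$ to a sink $\infty$ through the nodes $1,\dots,n$. The throughput $\kappa_j=\sum_i x_{ij}$ of each node $j$ must satisfy $0<\kappa_j\le k_j$. The vector $d(x,D)$ is defined by $d_0=0$ and
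$$\sum_i x_{ij}(d_j-d_i)=D_j\qquad(j=1,\dots,n).\tag{1}$$

One may think of $x_{ij}$ machines passing from $T_i$ to $T_j$ when $T_i$ completes. However, we do *not* require $d_i\le d_j$ when $x_{ij}>0$.

Write (1) as $L_xd=D$. In a topological order, $L_x$ is triangular with positive diagonal. Thus $d(x,D)=L_x^{-1}D$ is well defined and linear in $D$, and it is positive when $D$ is.

**Lemma 1.** *For positive demands $D$, the following are equivalent:*

(a) *$d$ is feasible;*

(b) *$R(t)\ge0$ for all $t\ge0$;*

(c) *$d=d(x,D)$ for some relay $x$.*

*Proof.* The meaning of $f_i$ shows that (a) implies (b). Appendix A derives both (a) and (c) from (b) by a water-filling construction.

Assume (c) and fix $t\ge0$. Put $\tau_i=\min\{d_i,t\}$ and $h_j=\sum_i x_{ij}(\tau_j-\tau_i)$. By (1) and $\tau_i\le d_i$,
$$h_j\ge D_j-\kappa_j(d_j-\tau_j)\ge D_j-k_j(d_j-t)^+ .$$
If $d_j\le t$, the right side is positive. If $d_j>t$, then $\tau_j=t\ge\tau_i$ for all $i$, so $h_j\ge0$. In both cases $h_j\ge f_j(t)$. Flow conservation gives $\sum_jh_j=\sum_j x_{j\infty}\tau_j\le Ct$, which proves (b). □

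Relays also extend a symmetry that is known for a single machine [14].

**Proposition 2.** *$OPT$ is unchanged if the weight and the demand of every task are exchanged.*

*Proof.* By Lemma 1, $OPT=\min_x w^{\top}L_x^{-1}D$. Reversing all arcs of a relay gives a relay whose matrix is $L_x^{\top}$. □

## 3. GREEDY ALGORITHMS

In this section we prove the following theorem.

**Theorem 3.** *If all tasks are available at time zero, then some greedy schedule minimizes the weighted sum of completion times.*

### 3.1 Notation

While a greedy schedule is being built, let $c(t)$ be the number of free machines at time $t$. Placing $T_j$ replaces $c$ by $(c-k_j)^+$ before $T_j$ completes, and leaves it unchanged afterwards. So $c$ is always a non-decreasing, integer-valued step function, which we take to be right-continuous.

In particular, a greedy schedule uses whole machines and never takes a machine from an unfinished task. We call its vector of completion times a *greedy vector*.

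### 3.2 Features of Resource Allocation

Let $d$ be feasible, and number the tasks so that $a_1\le\dots\le a_n$. We identify greedy vectors by the zeros of the reserve.

**Feature 1.** For each $j<n$, $R$ has a zero in $[a_j,a_{j+1}]$.

**Feature 2.** $R$ has a zero in $[a_n,\infty)$.

**Lemma 4.** *A feasible vector with both features is the greedy vector of the order $1,\dots,n$.*

*Proof.* Choose zeros $t_j$ of $R$ with
$$0=t_0\le a_1\le t_1\le a_2\le\dots\le a_n\le t_n .$$
We show by induction that, after $j$ tasks have been placed:

1. they complete at $d_1,\dots,d_j$;
2. no machine is free before $t_j$;
3. from $t_j$ on, each unfinished $T_i$ with $i\le j$ holds $k_i$ machines.

This is trivial for $j=0$. Assume it for $j-1$. For $t\ge t_{j-1}$, each $T_i$ with $i<j$ has received exactly $f_i(t)$ work by time $t$. Hence
$$G(t):=\int_0^t c=Ct-\sum_{i<j}f_i(t)\qquad(t\ge t_{j-1}).$$
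On this range $G-f_j\ge R\ge0$. Moreover $G(t_j)=f_j(t_j)$, since $f_i(t_j)=0$ for $i>j$.

We claim that $t_j\le d_j$ and that $c\le k_j$ before $t_j$. If $t_j=a_j$, then $G(t_j)=0$ and the claim is clear. Otherwise $G(t_j)>0$, and comparing left derivatives at $t_j$ gives
$$0<c(t_j-)\le f_j'(t_j-).$$
The right side is $k_j$ if $t_j\le d_j$ and is zero otherwise. Since $c$ is non-decreasing, the claim follows.

Thus $T_j$ takes every free machine before $t_j$, and receives $f_j(t_j)=k_j(t_j-a_j)$ work by then. If $t_j=d_j$, it completes exactly at $d_j$, because $c(t_j-)>0$. If $t_j<d_j$, comparing right derivatives gives $c(t_j)\ge k_j$. The task then holds $k_j$ machines from $t_j$ on, and again completes at $d_j$. All three statements now hold for $j$. □

### 3.3 Optimality of a Greedy Schedule

The key step is to move a little demand between two tasks while keeping the relay fixed. The resulting completion times turn out to be feasible for the *original* demands.

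**Lemma 5.** *Let $d$ be feasible. Suppose that $i\ne j$, $a_i\le a_j$, and $R>0$ on $[a_i,a_j]$. Then $d$ is the midpoint of two distinct feasible vectors.*

*Proof.* Since $R(0)=0$, we have $a_i>0$. Choose $\eta\in(0,a_i)$ such that $R$ has a positive minimum on $I=[a_i-\eta,a_j+\eta]$.

By Lemma 1, $d=d(x,D)$ for some relay $x$. With $e_i,e_j$ denoting unit vectors, put
$$D^\varepsilon=D+\varepsilon(e_i-e_j),\qquad d^\varepsilon=d(x,D^\varepsilon)=d+\varepsilon L_x^{-1}(e_i-e_j).$$
The direction is nonzero. It suffices to show that $d^\varepsilon$ is feasible for $D$ whenever $|\varepsilon|$ is small. Define
$$b_l(t)=D_l-k_l(d_l-t)^+,\qquad b^\varepsilon_l(t)=D_l-k_l(d^\varepsilon_l-t)^+ .$$
Then $b_l^\varepsilon-b_l=O(|\varepsilon|)$ uniformly in $t$. We must prove that $\sum_l b_l^\varepsilon(t)^+\le Ct$. On $I$, this follows from the positive minimum of $R$.

For the remaining times, apply Lemma 1 to the demands $D^\varepsilon$, which are positive for small $|\varepsilon|$. It gives
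$$(b_i^\varepsilon(t)+\varepsilon)^+ +(b_j^\varepsilon(t)-\varepsilon)^+ +\sum_{l\ne i,j}b_l^\varepsilon(t)^+\le Ct.\tag{2}$$
Let $l\in\{i,j\}$.

- To the left of $I$, we have $b_l(t)\le-k_l\eta$. The first two terms of (2) vanish, and so do $b_i^\varepsilon(t)^+$ and $b_j^\varepsilon(t)^+$.
- To the right of $I$, we have $b_l(t)\ge\min\{D_l,k_l\eta\}$. All four of these quantities are positive, and the terms $+\varepsilon$ and $-\varepsilon$ cancel.

In both cases the left side of (2) equals $\sum_l b_l^\varepsilon(t)^+$. □

*Proof of Theorem 3.* By Lemma 1(b), the feasible set is closed. It lies in the nonnegative orthant and the weights are positive, so the set of optimal vectors is compact. Choose an optimal $d$ of largest Euclidean norm.

If Feature 1 failed, Lemma 5 would express $d$ as the midpoint of two distinct feasible vectors. Both would be optimal, and one would have a larger norm.

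Suppose that Feature 2 fails. Since $R(t)\to\infty$, the reserve is then bounded away from zero on $[a_n-\eta,\infty)$ for some $\eta\in(0,a_n)$. A small decrease of $d_n$ changes $f_n$ only on that range, and only slightly. It therefore preserves feasibility, which contradicts optimality.

Both features hold, and Lemma 4 applies. □

**Corollary 6.** *For tasks available at time zero, every feasible vector is coordinatewise at least some convex combination of greedy vectors. Consequently, every non-decreasing concave function of the completion times is minimized by a greedy schedule.*

*Proof.* Let $P$ be the convex hull of the finitely many greedy vectors, plus the nonnegative orthant. If a feasible $d$ lay outside $P$, separation would give $w\ge0$ with $w\cdot d<w\cdot g$ for every greedy vector $g$. A small perturbation makes $w$ positive, contradicting Theorem 3.

If $d\ge\sum_g\lambda_g g$ is such a combination and $\Phi$ is non-decreasing and concave, then $\Phi(d)\ge\sum_g\lambda_g\Phi(g)\ge\min_g\Phi(g)$. □

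Taking $\Phi(d)=-\sum_iv_i(d_i)$ covers social welfare with convex non-increasing values $v_i$. Examples are exponential discounting and linear decay to zero.

### 3.4 Discussion

With all $k_i=1$, Theorem 3 is McNaughton's theorem [4].

Concavity cannot be dropped from Corollary 6. Three sequential tasks of demand 2 on two machines can all finish at time 3, while every greedy vector is a permutation of $(2,2,4)$.

Section 4 shows that an optimal order is hard to find. A simple order comes within a constant factor, as proved in Appendix B.

**Proposition 7.** *For tasks available at time zero, the greedy schedule in non-increasing order of marginal value costs at most $OPT+\frac12\sum_iw_ip_i\le\frac32\,OPT$.*

## 4. COMPUTATIONAL COMPLEXITY

In this section, $C$ is part of the input and all tasks are available at time zero.

### 4.1 Unit Weights

**Theorem 8.** *Minimizing the sum of completion times is strongly NP-hard, and has no FPTAS unless P = NP. The same holds for unit demands with arbitrary weights.*

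#### 4.1.1 The instance

We reduce from 3-Partition, which is strongly NP-complete [13]. We are given integers $s_1,\dots,s_{3m}\in(b/4,b/2)$ with sum $mb$. The question is whether they split into $m$ groups of sum $b$. By doubling all numbers, we may assume that $b$ is even. Put
$$q=2m+3,\quad S=2qb,\quad B=qS+b,\quad U=B/2,\quad C=mB,$$
and let $s_j=0$ for $3m<j\le qm$. All tasks have weight one.

| Kind | Number | Parallelism bound | Demand |
|---|---|---|---|
| Item $j$ | one for each $j\le qm$ | $k_j=S+s_j$ | $U-k_j$ |
| Blocker of length $i$ | $B$ for each $i=1,\dots,m-1$ | $1$ | $i$ |
| Filler | $m(m+1)$ | $U$ | $U$ |

All parameters are integers. They and the number of tasks are polynomial in $m$ and $b$. The items' parallelism bounds sum to $mB$. Since
$$\frac U{k_j}=\frac q2+\frac{b-qs_j}{2(S+s_j)},$$
item $j$ has length $p_j=U/k_j-1=m+\theta_j$ with $\theta_j\in[1/4,3/4]$.

#### 4.1.2 A lower bound from the boundary condition

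Call the times $1,\dots,2m$ *marks*. Give them multiplicity $\mu_t=1$, except that $\mu_m=2$. For a task with latest start $a\ge0$, define
$$\varphi_i(a)=a+p_i+\frac{k_i}U\sum_{t=1}^{2m}\mu_t\min\{(t-a)^+,p_i\}.$$
Let $\varphi_i^*$ be its minimum, and put $Z=\sum_i\varphi_i^*-\frac CU\sum_t\mu_t t$. By the definition of $R$, every feasible $d$ satisfies
$$\sum_i d_i-Z=\sum_i\big(\varphi_i(a_i)-\varphi_i^*\big)+\frac1U\sum_t\mu_tR(t).\tag{3}$$
Every term on the right is nonnegative.

**Lemma 9.** *The minimizers of $\varphi_i$ are $\{0\}$ for a blocker, $[m,2m]$ for a filler, and $\{0,1,\dots,m\}$ for an item. If $\varphi_i(a)-\varphi_i^*<\gamma<1$, then $a$ is within $4(m+2)\gamma$ of a minimizer.*

*Proof.* Away from its breakpoints, $\varphi_i$ has slope $1-k_iN/U$, where $N$ is the total multiplicity of the marks in $(a,a+p_i)$.

For a blocker, $N\le2m+1\le U/2$, so the slope is at least $1/2$.

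For a filler, the slope is $0$ on $(0,m-1)$, $-1$ on $(m-1,m)$, $0$ on $(m,2m)$, and $1$ afterwards.

For item $j$, we have $k_j/U=1/(m+1+\theta_j)$. Write $a=h+u$ with $h\in\{0,\dots,m-1\}$ and $0<u<1$. Then $N=m+1$ if $u<1-\theta_j$, and $N=m+2$ if $u>1-\theta_j$. The two slopes are
$$\frac{\theta_j}{m+1+\theta_j}\qquad\text{and}\qquad-\frac{1-\theta_j}{m+1+\theta_j}.$$
So on $[h,h+1]$ the function rises and then returns to its initial value. For $a>m$ we have $N\le m$, and the function increases. All these slopes have absolute value at least $1/(4(m+2))$. □

#### 4.1.3 Correctness

**Lemma 10.** *If a 3-partition exists, then $OPT=Z$.*

*Proof.* Add $2m$ zero-valued items to each triple. This gives groups $h=0,\dots,m-1$, each with total parallelism bound $B$. Give each group its own $B$ machines.

On the machines of group $h$, run the blockers of length $h$ from time zero; group $0$ has none. Start the items of the group at time $h$, at their full rates. They finish strictly between $m+h$ and $m+h+1$.

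Split these machines into two halves of size $U$, and run $m-h$ fillers in succession on each half. The first filler takes each machine as it becomes free. If the mean of these times is $\alpha\in(m+h,m+h+1)$, this filler finishes at $\alpha+1$. The latest starts of the fillers are therefore $\alpha,\alpha+1,\dots,\alpha+m-h-1$, all in $[m,2m]$. In total we use $m(m+1)$ fillers.

Every task is now at a minimizer of its $\varphi_i$, and all machines are busy until time $2m$. At each mark $t$, every started and unfinished task runs at its full rate from $t$ to its completion. Each task has therefore received exactly $f_i(t)$ work, and so $R(t)=0$. The right side of (3) vanishes. □

Let $K$ be the sum of all parallelism bounds, and put $\gamma=1/(5(m+2)K)$.

**Lemma 11.** *If $OPT<Z+\gamma$, then a 3-partition exists.*

*Proof.* Take an optimal vector. By (3), we have $0\le R(t)<U\gamma$ at every mark, and $\varphi_i(a_i)-\varphi_i^*<\gamma$ for every task.

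Move each $a_i$ to a nearest minimizer $\tilde a_i$, and let $\tilde R$ be the resulting reserve. By Lemma 9, at every mark
$$|\tilde R(t)|<U\gamma+4(m+2)\gamma K\le1 .$$
For $t\in\{0,\dots,m\}$, a filler contributes zero, a blocker contributes an integer, and item $j$ contributes the integer $k_j(t-\tilde a_j)^+$. Thus $\tilde R(0)=\dots=\tilde R(m)=0$. Taking differences gives
$$mB=(m-1-h)B+\sum_{\text{items }j:\ \tilde a_j\le h}k_j\qquad(h=0,\dots,m-1).$$
So for each $h$, the items with $\tilde a_j=h$ have total parallelism bound $B=qS+b$. These $m$ groups contain all the items. In each group, the sum of the $s_j$ is congruent to $b$ modulo $S$ and is at most $mb<S$. Hence it equals $b$. □

*Proof of Theorem 8.* By Lemmas 10 and 11, it is NP-hard to distinguish $OPT=Z$ from $OPT\ge Z+\gamma$. The number $Z$ is computable in polynomial time, and both $OPT$ and $1/\gamma$ are polynomially bounded. We can therefore use a multiple of $\gamma/2$ as the threshold, which gives strong NP-hardness. An FPTAS would distinguish the two cases in polynomial time. The statement for unit demands follows from Proposition 2. □

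### 4.2 Homogeneous Instances

Now let all weights be one, all demands be equal, and $k_i>C/2$ for all $i$. Scale time so that $D_i=C$, and put $u_i=(C-k_i)/k_i\in[0,1)$.

**Lemma 12.** *In the path $1,2,\dots,n$, keep each vertex $i$ independently with probability $u_i$. Let $I$ be the independence number of the remaining graph. On a homogeneous instance, the greedy order $1,\dots,n$ costs*
$$n(n+1)/2+\mathbb E[I].$$
*In particular, an order and its reverse have the same cost.*

*Proof.* Put $d_0=g_0=0$. We show inductively that, after $T_j$ is placed, the number of free machines is $0$ before $d_{j-1}$, is $C-k_j$ on $[d_{j-1},d_j)$, and is $C$ afterwards. We also show that $g_j:=(C-k_j)(d_j-d_{j-1})/C$ is below one.

Any two parallelism bounds sum to more than $C$. So $T_j$ takes all the free capacity before $d_{j-1}$, which amounts to $Cg_{j-1}<C$. It then runs on $k_j$ machines, so
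$$k_j(d_j-d_{j-1})=C(1-g_{j-1}).$$
This gives $g_j=u_j(1-g_{j-1})<1$ and completes the induction. It also gives $d_j-d_{j-1}=1-g_{j-1}+g_j$, and hence $d_j=j+g_j$.

Scan the path from the left, and select a kept vertex whenever its predecessor was not selected. This produces a maximum independent set. The probability of selecting $j$ satisfies the same recurrence as $g_j$. Therefore $\mathbb E[I]=\sum_jg_j$. □

**Theorem 13.** *With numbers encoded in binary, minimizing the sum of completion times is NP-hard on homogeneous instances.*

*Proof.* We reduce from Partition [13], with positive integers $s_1,\dots,s_m$ of sum $2b$. Let $n=2m$, and let $s_j=1/(8bm)$ for $j>m$. Put $\eta=1/(56b^3)$ and $u_j=1-\eta s_j$. Choose $C$ as a common denominator of the numbers $1/(1+u_j)$, and set $k_j=C/(1+u_j)$. The instance is homogeneous and has polynomial encoding length. By Theorem 3, it suffices to consider greedy orders.

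Fix an order, and index the tasks by position. Call a pair $i<j$ *good* if $i$ is odd and $j$ is even. Let $Q$ be the sum of $s_is_j$ over the good pairs. In Lemma 12, let $X$ be the set of deleted vertices and let $Y$ be the number of good pairs in $X$.

If $|X|\le2$, then $n/2-I=Y$. Indeed, one deletion does not reduce $I$. Two deletions reduce it, by one, exactly when all three remaining runs have even length.

If $|X|\ge3$, both $n/2-I$ and $Y$ lie between $0$ and $\binom{|X|}2\le3\binom{|X|}3$. Since $\mathbb E\binom{|X|}3\le(\eta\sum_js_j)^3/6$ and $\sum_js_j\le 3b$, we obtain
$$\big|\,n/2-\mathbb E[I]-\eta^2Q\,\big|\le(3b\eta)^3/2\le\eta^2/4.\tag{4}$$

If a partition exists, put one part on the first odd positions and the other part on the last even positions. Every pair across the two parts is good, so $Q\ge b^2$.

If none exists, then for every order $Q$ is at most the product of the odd-position sum and the even-position sum. The added numbers total $1/(8b)$, so this product is at most $b^2-1+\frac14+\frac1{64}<b^2-\frac23$.

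By (4) and Lemma 12, a partition exists if and only if
$$OPT\le n(n+1)/2+n/2-\eta^2(b^2-1/4).\qquad\square$$

## 5. AN APPROXIMATION SCHEME

In this section, $T_i$ also has a release time $r_i\ge0$, before which it cannot run. The data are rational, and $OPT(A)$ denotes the optimum for a subset $A$ of the tasks.

**Theorem 14.** *For arbitrary weights, parallelism bounds and release times, a schedule of cost at most $(1+\varepsilon)OPT$ can be computed in time $2^{2^{O(1/\varepsilon)}}$ times a fixed polynomial in the input length.*

We take $\varepsilon=1/q$ for an integer $q$ and prove the ratio $1+20\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

### 5.1 Merging Schedules

**Lemma 15.** *Schedules for disjoint sets $A$ and $A'$ can be merged so that the schedule of $A$ is unchanged and every task of $A'$ is delayed by at most $D(A)/C$.*

*Proof.* Let $u(t)$ be the fraction of the machines used by $A$, and put $\vartheta(t)=\int_0^t(1-u)$. Run each $T_i\in A'$ at rate $(1-u(t))\,y_i(\vartheta(t))$. This preserves its total work and respects both $k_i$ and $C$. The inequalities $t-D(A)/C\le\vartheta(t)\le t$ bound the delay and show that release times are respected. □

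We say that $A'$ is merged *behind* $A$. We also need a lower bound. When a task completes, the total demand completed so far is at most $C$ times the current time. Summing in order of completion shows that every schedule satisfies
$$\sum_{i\in A}D_id_i\ge D(A)^2/(2C).\tag{5}$$

### 5.2 Tasks with Similar Marginal Values

**Lemma 16.** *Suppose the marginal values in $A$ differ by a factor of at most $4^q$. Then a schedule for $A$ of cost at most $(1+4\varepsilon)OPT(A)$ can be found within the time bound of Theorem 14.*

*Proof.* Put
$$H=D(A)/C,\quad N=2q4^q,\quad\Delta=H/N,\quad K=(q+1)N+1.$$
Let $\rho$ be the smallest marginal value in $A$. By (5),
$$w(A)\Delta\le4^q\rho\,D(A)^2/(CN)\le\varepsilon\,OPT(A).\tag{6}$$

*Bounding the horizon.* Call $T_i$ *late* if $r_i+p_i>qH$, and let $A'$ consist of the other tasks. In an optimal schedule for $A'$, every task completes by $(q+1)H$. Otherwise we could remove the task, schedule it alone from $r_i$, and merge it behind the rest. It would then finish by $r_i+p_i+H\le(q+1)H$.

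*Discretizing time.* Use the slots $[(s-1)\Delta,s\Delta)$ for $s=1,\dots,K$. A *plan* for $T_i$ consists of a last slot $\ell$ and amounts $z_s\in[0,k_i\Delta]$ with sum $D_i$. We require $z_s=0$ unless $(s-1)\Delta\ge r_i$ and $s\le\ell$. The plan costs $w_i\ell\Delta$.

Delay the optimal schedule for $A'$ by $\Delta$, and round its completion times up to slot boundaries. This gives one plan per task, with load at most $C\Delta$ in each slot and total cost at most $OPT(A')+2w(A)\Delta$.

*Choosing plans.* Call a task *large* if $D_i>C\Delta/K$. There are at most $NK$ large tasks, and we try all choices of their last slots, of which there are at most $K^{NK}$.

For each choice, solve a linear program that minimizes $\sum_{i,\ell}w_i\ell\Delta\,\xi_{i\ell}$ subject to
$$\sum_\ell\xi_{i\ell}=1,\qquad 0\le z_{i\ell s}\le k_i\Delta\,\xi_{i\ell},\qquad\sum_sz_{i\ell s}=D_i\xi_{i\ell},\qquad\sum_{i,\ell}z_{i\ell s}\le C\Delta .$$
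Here $\xi\ge0$, the variables $z_{i\ell s}$ vanish on forbidden slots, and a large task may use only its chosen $\ell$. For the best choice, the value is at most $OPT(A')+2w(A)\Delta$.

Each $\xi_{i\ell}>0$ defines a plan with amounts $z_{i\ell s}/\xi_{i\ell}$. Fix these plans and optimize again over $\xi$ alone. This program has $|A'|$ equalities and $K$ capacity constraints. A basic optimal solution therefore splits at most $K$ tasks between several plans. None of the split tasks is large, so their total demand is at most $C\Delta$.

*Building the schedule.* The plans of the unsplit tasks form a schedule, with constant rates in each slot. Schedule each split task alone, using its cheapest plan in the support. Merge the split tasks one behind another, and merge the unsplit tasks behind them. By Lemma 15, no task is delayed by more than $\Delta$. The cost so far is at most $OPT(A')+3w(A)\Delta$.

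Finally, schedule each late task alone and merge it behind all the tasks placed so far. It finishes by $r_i+p_i+H\le(1+\varepsilon)(r_i+p_i)$. Since
$$OPT(A)\ge OPT(A')+\sum_{i\text{ late}}w_i(r_i+p_i),$$
the lemma follows from (6). □

### 5.3 The General Case

*Proof of Theorem 14.* For each integer $h$, let $A_h$ be the class of tasks with marginal value in $(4^{-h-1},4^{-h}]$. There are $q$ ways to cut the integers into runs of $q$ consecutive values. Each way divides the classes into groups.

For each way, apply Lemma 16 to every nonempty group, and merge each group behind those with smaller indices. The optima of the groups sum to at most $OPT$. By Lemma 15, the cost is at most
$$(1+4\varepsilon)OPT+\frac1C\sum D(A_h)\,w(A_{h'}),\tag{7}$$
where the sum is over pairs $h<h'$ in different groups.

Put $\zeta_h=2^{-h}D(A_h)$. Applying (5) to each class gives $\sum_h\zeta_h^2\le8C\cdot OPT$. We also have
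$$D(A_h)\,w(A_{h+l})\le2^{-l}\zeta_h\zeta_{h+l}.$$
The classes $h$ and $h+l$ are separated by at most a fraction $l/q$ of the ways. By Cauchy–Schwarz, the average of the last term of (7) is at most
$$\frac1{qC}\sum_{l\ge1}l\,2^{-l}\sum_h\zeta_h\zeta_{h+l}\le\frac2{qC}\sum_h\zeta_h^2\le16\varepsilon\,OPT .$$
The best way therefore costs at most $(1+20\varepsilon)OPT$.

The merges need not be carried out explicitly. It suffices to record the completion-time bounds that they guarantee, which have polynomial encoding length. One maximum-flow computation in Horn's network [7], with task rates capped at $k_i$, then finds a schedule that meets these bounds. □

## 6. CONCLUDING REMARKS

For parallel tasks available at time zero, minimizing the weighted completion time amounts to choosing a priority order. Finding the best order is strongly NP-hard even for unit weights, while the optimum can be approximated to any fixed accuracy. The boundary condition is behind both the structure theorem and the strong hardness: its zeros identify greedy schedules, and its multipliers give the reduction.

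Two questions are not settled here. One is the complexity for unit weights and a fixed number $C\ge3$ of machines. The other is the exact guarantee of the marginal-value order. It lies between $3/2$ and the value $(1+\sqrt2)/2$ known for sequential tasks [15].

## 7. REFERENCES

[1] P. Loiseau and X. Wu. Greedy and dynamic programming algorithms for scheduling deadline-sensitive parallel tasks. See also X. Wu and P. Loiseau, Algorithms for scheduling malleable tasks, arXiv:1501.04343.

[2] N. Jain, I. Menache, J. Naor and J. Yaniv. Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters. ACM SPAA, 2012.

[3] O. Beaumont, N. Bonichon, L. Eyraud-Dubois and L. Marchal. Minimizing weighted mean completion time for malleable tasks scheduling. IEEE IPDPS, 2012.

[4] R. McNaughton. Scheduling with deadlines and loss functions. Management Science 6, 1959.

[5] R. Sadykov. A dominant class of schedules for malleable jobs in the problem to minimize the total weighted completion time. Computers & Operations Research 39, 2012.

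[6] Y. Hendel, W. Kubiak and D. Trystram. Scheduling semi-malleable jobs to minimize mean flow time. Journal of Scheduling 18, 2015.

[7] W. A. Horn. Some simple scheduling algorithms. Naval Research Logistics Quarterly 21, 1974.

[8] S. Sahni. Preemptive scheduling with due dates. Operations Research 27, 1979.

[9] L. Guo and H. Shen. Efficient approximation algorithms for the bounded flexible scheduling problem in clouds. IEEE Transactions on Parallel and Distributed Systems 28, 2017.

[10] M. Skutella and G. J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. Mathematics of Operations Research 25, 2000.

[11] F. Afrati et al. Approximation schemes for minimizing average weighted completion time with release dates. IEEE FOCS, 1999.

[12] W. L. Eastman, S. Even and I. M. Isaacs. Bounds for the optimal scheduling of n jobs on m processors. Management Science 11, 1964.

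[13] M. R. Garey and D. S. Johnson. Computers and Intractability. Freeman, 1979.

[14] M. X. Goemans and D. P. Williamson. Two-dimensional Gantt charts and a scheduling algorithm of Lawler. SIAM Journal on Discrete Mathematics 13, 2000.

[15] T. Kawaguchi and S. Kyan. Worst case bound of an LRF schedule for the mean weighted flow-time problem. SIAM Journal on Computing 15, 1986.

## APPENDIX

## A. PRELIMINARIES

*Proof of Lemma 1, from (b) to (a) and (c).* The construction is a continuous form of those in [3, 8]. Regard the machines as the interval $[0,C)$, and let $\alpha(z)$ be the time at which machine $z$ becomes free. Initially $\alpha=0$. We place the tasks in non-decreasing order of $d_i$ and maintain
$$\sum_{j\text{ unplaced}}f_j(t)\le G(t):=\int_0^C(t-\alpha(z))^+\,dz\qquad(t\ge0).\tag{8}$$
Initially, this is (b).

Let $T_i$ be the next task, so that $\alpha\le d_i$. Rearrange the machines so that $\alpha$ is non-decreasing and right-continuous, and set $\alpha(z)=d_i$ for $z\ge C$. The function
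$$V(u)=\int_u^{u+k_i}(d_i-\alpha(z))\,dz$$
is continuous, and $V(C)=0$. With $t=\alpha(k_i)$, inequality (8) gives
$$V(0)=G(t)+k_i(d_i-t)\ge f_i(t)+k_i(d_i-t)\ge D_i.$$
Choose $u$ with $V(u)=D_i$. Run $T_i$ on each machine $z\in[u,u+k_i)\cap[0,C)$ from time $\alpha(z)$ to time $d_i$.

Let $t_1=\alpha(u)$ and $t_2=\alpha(u+k_i)\le d_i$, both taken before the update. We check (8) on three ranges.

- For $t\le t_1$, the function $G$ is unchanged.
- For $t\ge t_2$, it decreases by $D_i-k_i(d_i-t)^+$. This amount is nonnegative, so it equals $f_i(t)$.
- On $[t_1,t_2]$, the new $G$ is affine, since no machine now becomes free strictly between $t_1$ and $t_2$. Each remaining $f_j$ is convex there, since $d_j\ge d_i$. The inequality follows from its two endpoints.

This produces a schedule and proves (a).

Let $x_{ij}$ be the measure of the machines on which $T_j$ directly follows $T_i$, where $0$ and $\infty$ mark the beginning and the end of each machine's sequence. This is a flow of value $C$. It is acyclic by the order of placement, and its throughputs lie in $(0,k_j]$. The equations $V(u)=D_j$ are exactly (1), which proves (c). □

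## B. GREEDY ALGORITHMS

*Proof of Proposition 7.* Number the tasks in the greedy order, and put $P_j=\sum_{i<j}D_i$. When $T_j$ is placed, we have $\int_0^tc\ge Ct-P_j$ and $\min\{k_j,c\}\ge k_jc/C$. Hence $T_j$ completes by time $P_j/C+p_j$.

Take an optimal schedule with completion times $d_j^*$, and let $M_j=\frac1{D_j}\int t\,y_j(t)\,dt$. The parallelism bound gives $M_j\le d_j^*-p_j/2$. The capacity bound gives, for every $l$,
$$\sum_{j\le l}D_jM_j\ge\frac1{2C}\Big(\sum_{j\le l}D_j\Big)^2\ge\frac1C\sum_{j\le l}D_jP_j .$$
The marginal values are non-increasing, so a nonnegative combination of these inequalities yields $\sum_jw_jM_j\ge\sum_jw_jP_j/C$. The greedy cost is therefore at most
$$\sum_jw_j(M_j+p_j)\le OPT+\tfrac12\sum_jw_jp_j .$$
Finally, $\sum_jw_jp_j\le OPT$ because $d_j^*\ge p_j$. □
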